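# Self-supervised Learning Pays for Dataset Imbalance Unless Features Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning (SSL) often tolerates long-tailed data well. The standard explanation is that it learns, from the frequent classes, features that transfer to the rare ones. This has been proved only for particular algorithms on particular distributions. We determine the optimal cost of imbalance, for every bounded distribution of a fixed number of latent features observed in high-dimensional Gaussian noise. Cost is memory times number of examples in one-pass training. First, we show that the optimal cost is $d^2/\Lambda$ up to logarithmic factors, where $d$ is the input dimension and $\Lambda$ is an explicit functional of the latent distribution. Depending on how it relates to the frequent classes, a class of frequency $r$ multiplies the cost of SSL by anything from $1$ to $1/r^2$. With labels the factor is at most $1/r$. Second, the lower bound is unconditional and holds for every architecture, objective and reweighting scheme. Third, the bound is attained without knowledge of the distribution, by alternating PCA with reweighting by the inverse square root of the feature density.

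## 1 Introduction

Unlabeled data collected at scale is long-tailed, and without labels it is unclear how to balance it. Liu, HaoChen, Gaidon and Ma [1] found that SSL representations suffer less from this imbalance than supervised ones. Their explanation is that SSL learns *label-irrelevant but transferable* features from the frequent classes. They proved a version of this for one three-class distribution, comparing PCA with a max-margin classifier. They also proposed a heuristic that gives more weight to examples of low estimated feature density.

Other studies find that imbalance does hurt SSL [2, 3], and the theory does not say when to expect which outcome. Is transfer the only possible source of robustness? When it is missing, can a better label-free method make up for the labels? Is density reweighting the right method? These questions concern all algorithms, so they cannot be settled by analyzing one loss.

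We answer them for one-pass training, in a model with the additive Gaussian noise of [1] and an arbitrary latent distribution. For a class of frequency $r$ with one distinguishing feature, the optimal costs are as follows, up to logarithms.

| Situation | Without labels | With labels |
|---|---|---|
| The frequent classes also vary along this feature | $d^2$ | $d^2$ |
| They do not, but the rare class stands out in their features | $d^2/r$ | $d^2/r$ |
| Neither | $d^2/r^2$ | $d^2/r$ |

The first row is the mechanism of [1]. The second is another kind of transfer. Features of the frequent classes reveal *which examples* are rare, and reweighting then does the work of labels. The third row shows that without either kind, every SSL method is quadratically *less* robust than learning with labels. Our theorem implies that these two mechanisms, applied repeatedly, are all that any algorithm can exploit.

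We make three contributions. (1) We give a formula for the optimal cost on every latent distribution, with and without labels. (2) We prove the lower bound with no complexity assumption, for arbitrary encoders and downstream classifiers. (3) We show that iterated density reweighting is optimal on every instance.

## 2 The Cost of Class Imbalance

### 2.1 Problem Formulation

Fix constants $k$ and $b$, and let $d\to\infty$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log d$ that depend only on $k$ and $b$.

**Pre-training data.** An example has a class $y$ and a latent feature vector $z\in\mathbb R^k$ with $\|z\|\le R$, where $1\le R\le(\log d)^b$. The law of $(z,y)$ is arbitrary and may depend on $d$. The input is
$$x=Az+\xi,\qquad \xi\sim\mathcal N(0,I_d),$$
where $A\in\mathbb R^{d\times k}$ is an unknown, uniformly random (Haar) matrix with orthonormal columns.

The learner sees $x$ and an annotation $\hat y$. In SSL, $\hat y$ is constant and the number of classes is unrestricted. With labels, $\hat y=y$ and there are at most $(\log d)^b$ classes.

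**Learners.** A learner reads $n$ i.i.d. examples in order and keeps $s\ge d$ bits between examples. Its updates are arbitrary and may use time and free random bits. Its **cost** is $ns$.

This covers single-epoch training of any network with any loss, augmentations and sample weights. The state includes the parameters, optimizer state, current batch and any queue or replay buffer. When the parameters dominate, $ns$ is the usual measure of training compute.

**Evaluation.** As in [1, Theorem 3.1], we ask whether the learned features span the true ones. The learner outputs a rank-$k$ orthogonal projector $\Pi$. It *succeeds* if, with probability at least $1/2$, $\|\Pi Av\|^2\ge1/2$ for all unit $v\in\mathbb R^k$. Both of our bounds hold in stronger forms.

**The bottleneck.** Think of a subspace $U\subsetneq\mathbb R^k$ as the features learned so far. The learner can then compute $u$, which is $P_Uz$ plus standard Gaussian noise on $U$. The part still to be learned is $\zeta=P_{U^\perp}z$. Define
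$$\Lambda(U)=\mathbb E\Big[\big\|\mathbb E[\zeta\mid u,\hat y]\big\|^2+\big(\mathbb E[\|\zeta\|^2\mid u,\hat y]\big)^2\Big],\qquad \Lambda=\inf_{U\subsetneq\mathbb R^k}\Lambda(U).$$
We write $\Lambda^{\rm SSL}$ and $\Lambda^{\rm lab}$ for the two choices of $\hat y$.

### 2.2 Results: Robustness Is Determined by the Bottleneck

**Theorem 2.1.** *For every latent distribution with $\Lambda\ge d^{-b}$, the least cost of a successful learner is $\tilde\Theta(d^2/\Lambda)$. In particular, learners with $\tilde O(d)$ memory have sample complexity $\tilde\Theta(d/\Lambda)$.*

This follows from Theorems 3.1 and 4.1. The corollaries below are proved in Appendix C.

**Labels save at most a square root.**

**Corollary 2.2.** *Let $\lambda$ be the least eigenvalue of $\mathbb E[zz^\top]$. Then*
$$\lambda^2\le\Lambda^{\rm SSL}\le\Lambda^{\rm lab}\le 2R^2\lambda .$$

So if every feature has a constant second moment among the frequent classes, the cost does not depend on the tail. If some feature occurs only in classes of total mass $r$, the cost is at least $d^2/r$ up to logarithms. Transfer in the sense of [1] is therefore necessary for full robustness.

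**A phase diagram.** Consider a variant of the toy setting of [1] with $k=2$. Classes 1 and 2 are equally likely and have
$$z=\pm(\log d)e_1+q\tau e_2,$$
where $q$ is a uniform sign and $\tau\in[0,1]$. Class 3 has probability $r\in[d^{-O(1)},1/2]$ and
$$z=(\log d-a)e_1+(\log d)e_2,\qquad a=\sqrt{2\kappa\log(1/r)},$$
for a fixed $\kappa\ge0$. Here $\tau$ is the strength of the transferable feature, and $\kappa$ measures how far class 3 stands out from class 1 along $e_1$.

**Corollary 2.3.** *In this setting $\Lambda^{\rm lab}=\tilde\Theta(\tau^4+r)$ and $\Lambda^{\rm SSL}=\tilde\Theta(\tau^4+r^{\gamma(\kappa)})$, where*
$$\gamma(\kappa)=\begin{cases}2-2\kappa,&0\le\kappa\le1/3,\\ (1+\kappa)^2/(4\kappa),&1/3\le\kappa\le1,\\ 1,&\kappa\ge1.\end{cases}$$

The purely label-driven method that averages each class costs $\tilde\Theta(d^2/r)$ for every $\tau$. SSL beats it when $\tau^4\gg r$. Every SSL method loses to it when $\tau^4\ll r$ and $\kappa<1$.

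**The shape of the tail matters.** Let $\mu_1,\dots,\mu_C$ be fixed vectors spanning $\mathbb R^k$, let $z=(\log d)\mu_y$, and let class $c$ have probability $\pi_c\ge d^{-O(1)}$. For a subspace $F$, let $\pi(c,F)$ be the total probability of the classes $c'$ with $P_F\mu_{c'}=P_F\mu_c$.

**Corollary 2.4.** *With $F$ ranging over the proper subspaces spanned by subsets of the $\mu_c$,*
$$\Lambda^{\rm SSL}=\tilde\Theta\Big(\min_F\max_{c:\,\mu_c\notin F}\frac{\pi_c^2}{\pi(c,F)}\Big).$$
*If $C=k$, $\mu_c=e_1+\dots+e_c$ and $1=\pi_0\ge\pi_1\ge\dots\ge\pi_k$, this equals $\tilde\Theta(\min_c\pi_c^2/\pi_{c-1})$.*

In this chain of classes, step imbalance with ratio $r$ costs $d^2r^{-2}$. Exponential imbalance with the same ratio costs only $d^2r^{-k/(k-1)}$, because each class helps to locate the next.

## 3 Analysis: No Learner Passes the Bottleneck

The lower bound needs no linear form for the encoder. It also survives fine-tuning on a sizable labeled set.

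**Theorem 3.1.** *Let $U\subsetneq\mathbb R^k$ satisfy $\Lambda(U)\ge d^{-b}$. Consider any learner, possibly depending on the latent distribution, with*
$$ns\le\frac{d^2}{\Lambda(U)\,(R+1)^{12}\log^8d}.$$
*Let $M$ be its final state. Let $D$ consist of at most $d/((R+1)^6\log^3d)$ fresh examples from any classes, with their latent vectors revealed. Then:*

- *For any unit $v\perp U$ and any orthogonal projector $\Pi$ of rank at most $d/10$ computed from $(M,D)$, we have $\|\Pi Av\|^2<1/2$ with probability $1-o(1)$.*
- *For any fixed $z$ with $\|z\|\le R$ and fresh noise $\xi$, the laws of $(M,D,Az+\xi)$ and $(M,D,AP_Uz+\xi)$ are within $o(1)$ in total variation.*

In the last row of the table, the second statement means that no downstream classifier separates the rare class from class 1 with non-vanishing advantage.

**Main intuitions.** We reveal the features in $U$ and expand the remaining likelihood ratio as $\prod_i(1+g_i)$, with one factor per example. Terms that involve at most $j=d/\mathrm{polylog}(d)$ examples carry too little information to locate $A$. Each longer term is grouped by the time at which it acquires its $(j+1)$-st factor. The rest of the stream then acts on the state as a Markov kernel, which cannot increase total variation.

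It remains to bound the correlation of an $s$-bit state with the terms of degree exactly $j$. We show that this is roughly $(ns\Lambda(U)/j^2)^{j/2}$. The likelihood ratio of a rare example can be huge, so we truncate only after averaging over $A$. The proof is in Appendix A.

## 4 Attaining the Optimal Cost with Reweighting

Suppose a cell of feature space holds $N_Q$ examples. Its unnormalized second-moment matrix then has noise of order $\sqrt{dN_Q}$. Weights proportional to $N_Q^{-1/2}$ give all cells the same noise level, so none drowns out another.

**Algorithm 1 (iteratively reweighted PCA).** The input is a batch size $N$. Set $H=R+\log d$, $\varepsilon=H^{-6}$ and $\beta=1+\varepsilon^{-2}$. Split every example into two views
$$x'=x+\varepsilon\xi',\qquad x''=x-\xi'/\varepsilon,$$
with fresh $\xi'\sim\mathcal N(0,I_d)$. Start from any orthonormal $V\in\mathbb R^{d\times k}$ and an empty matrix $Y$. Run the following round $k$ times, always using fresh batches.

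1. **Estimate the density.** Cover $[-H,H]^k$ by a grid of cubes of side $\varepsilon$. The *cell* of an example is the pair formed by $\hat y$ and the cube containing $V^\top x'$. Compute the cell frequencies $\hat p_Q$ on one batch. Give examples in cell $Q$ the weight $w_Q=(\hat p_Q+d/N)^{-1/2}$, and examples outside the grid the weight zero.
2. **Run weighted PCA.** For a batch, put $\hat\Sigma=\frac1N\sum_iw_i(x_i''x_i''^\top-\beta I)$. Draw a uniformly random orthonormal $X\in\mathbb R^{d\times k}$. On each of $\lceil\log d\rceil$ batches, replace $X$ by an orthonormal basis of a $k$-dimensional space containing the columns of $\hat\Sigma X$.
3. **Update the features.** On one more batch, compute $\hat\Sigma X$ and all the vectors $\hat m_Q=\frac{w_Q}N\sum_{i\in Q}x_i''$. Append them to $Y$. Let $V$ be the top $k$ left singular vectors of $Y$.

Output $\Pi=VV^\top$.

**Theorem 4.1.** *There is a constant $C_0=C_0(k,b)$ with the following property. If $(\log d)^{C_0}d/\Lambda\le N\le d^{b+2}$, then for every $A$ the output satisfies $\|(I-\Pi)A\|\le\varepsilon$ with probability $1-o(1)$. The algorithm uses $\tilde O(N)$ examples, $\tilde O(d)$ bits, and $\tilde O(d)$ arithmetic operations per example.*

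The proof is in Appendix B. The exponent $1/2$ is also the density exponent that Liu et al. selected by cross-validation on ImageNet-LT. Their weights enter a sharpness regularizer, and we do not analyze that method.

## 5 Related Work

### 5.1 Self-supervised Learning with Dataset Imbalance

The transfer hypothesis and the use of inverse feature density are due to [1]. Later theory studies the loss landscape [4], training dynamics [5] and optimal geometry [6] of specific objectives. Clustering-based curation [7] is a practical relative of Algorithm 1. To our knowledge, no earlier work gives matching bounds over all learners for the cost of imbalance.

### 5.2 Feature Learning with Limited Resources

Learning a subspace in stages is familiar from supervised multi-index models, through filtered PCA [8], the staircase property [9] and subspace conditioning [10, 11]. Our $\Lambda(U)$ resembles the first two conditional Hermite coefficients in the generative leap of [11]. That work finds the exponent of $d$ for a fixed model, with a low-degree lower bound. Here the issue is the dependence on a distribution that degenerates as $d$ grows.

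A quadratic gap for a single hidden cluster is familiar from planted submatrix problems. The evidence there is conditional [12] or restricted to low-degree polynomials [13].

Unconditional memory bounds are known for parity learning [14], for non-Gaussian component analysis at small signal-to-noise ratio [15], and for detecting planted structures [16]. The last two allow several passes. See also [17] on streaming algorithms for Gaussian mixtures. Detection bounds cannot yield Theorem 3.1. When $\tau=\kappa=0$, the sample mean already *detects* the rare class from $\tilde O(\sqrt d/r^2)$ examples.

The grouping of terms in our proof comes from Forbes and Kelley [18, Proposition 6.1], who used it to build pseudorandom generators. Truncating a likelihood ratio by degree is standard [19]. The upper bound uses the noisy power method [20] and Gaussian data splitting [21].

## 6 Conclusion

In this model the cost of imbalance is governed by one quantity, and transfer combined with density reweighting attains it. The result has three limits. The lower bound is for one pass over the data, and the optimal cost with many epochs remains open. The data is a linear image of a fixed number of features in Gaussian noise. Finally, the hidden logarithmic factors are large, so Algorithm 1 establishes optimality and is not a practical recipe.

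## References

[1] H. Liu, J. Z. HaoChen, A. Gaidon, T. Ma. Self-supervised learning is more robust to dataset imbalance. arXiv:2110.05025.

[2] Z. Jiang, T. Chen, B. Mortazavi, Z. Wang. Self-damaging contrastive learning. arXiv:2106.02990.

[3] M. Assran et al. The hidden uniform cluster prior in self-supervised learning. arXiv:2210.07277.

[4] L. Ziyin, E. S. Lubana, M. Ueda, H. Tanaka. What shapes the loss landscape of self-supervised learning? arXiv:2210.00638.

[5] H. Liao, Y. Zhou, S. Zhang, M. Wang, S. Zhang. Theoretical analysis of contrastive learning under imbalanced data. arXiv:2602.10357.

[6] T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.

[7] H. V. Vo et al. Automatic data curation for self-supervised learning: a clustering-based approach. TMLR, 2024.

[8] S. Chen, R. Meka. Learning polynomials in few relevant dimensions. COLT, 2020.

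[9] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.

[10] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. 2025.

[11] A. Damian, J. D. Lee, J. Bruna. The generative leap. arXiv:2506.05500.

[12] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.

[13] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

[14] R. Raz. Fast learning requires good memory. FOCS, 2016.

[15] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[16] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[17] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

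[18] M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. arXiv:1808.06265.

[19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. 2019.

[20] M. Hardt, E. Price. The noisy power method. NeurIPS, 2014.

[21] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. JASA, 2023.

[22] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.

[23] O. D. Kellogg. On bounded polynomials in several variables. Math. Z., 1928.

## A Proof of Theorem 3.1

We first treat a problem with no annotations or revealed features. Let $A$ be Haar and $x_i=A\zeta_i+\xi_i$ for $i\in[n]$. The $\zeta_i$ are independent with $\|\zeta_i\|\le R$, and need not be identically distributed. A deterministic learner has states $M_0,\dots,M_n$, each taking at most $2^s$ values. Put
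$$\rho=R+1,\qquad m_i=\|\mathbb E\zeta_i\|+\mathbb E\|\zeta_i\|^2\le\rho^2,\qquad \Gamma=\sum_im_i^2 .$$

Let $\mathbb E_0$ denote expectation over i.i.d. standard Gaussian inputs. Write $L_\zeta(w)=\exp(\zeta^\top w-\|\zeta\|^2/2)$. Given $A$, the likelihood ratio of $x_i$ is
$$1+g_i=\mathbb E_{\zeta_i}L_{\zeta_i}(A^\top x_i),$$
so $\mathbb E_0g_i=0$. For $S\subseteq[n]$, put $g_S=\prod_{i\in S}g_i$ and $m_S=\prod_{i\in S}m_i$. In the lemmas, $j\ge1$ is an integer and
$$2k\rho^2\le d,\qquad 4j\rho^4\log(4e^3n\rho^2)\le d,\qquad 2j\le s,\qquad 64e^7s\Gamma\le j^2.\tag{1}$$

**Lemma A.1.** *There is a random vector $\zeta_i'$ with $\|\zeta_i'\|\le\rho$ such that $|g_i|\le2m_i\,\mathbb E_{\zeta_i'}L_{\zeta_i'}(A^\top x_i)$ for all $A$ and $x_i$.*

*Proof.* For a unit vector $v$, let $c_v(w)=\frac12(L_v(w)+L_{-v}(w))=e^{-1/2}\cosh(v^\top w)$. Then
$$|v^\top w|\le2c_v(w),\qquad |(v^\top w)^2-1|\le4c_v(w).$$
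For $\zeta\neq0$ and $v=\zeta/\|\zeta\|$, Taylor's formula gives
$$L_\zeta(w)-1=\zeta^\top w+\|\zeta\|^2\int_0^1(1-t)\big((v^\top(w-t\zeta))^2-1\big)L_{t\zeta}(w)\,dt .$$
Also $L_{\pm v}(w-t\zeta)L_{t\zeta}(w)=L_{t\zeta\pm v}(w)$. Now average over $\zeta=\zeta_i$. The linear term is bounded by $2\|\mathbb E\zeta_i\|$ times a mixture of functions $L_{\zeta'}$ with $\|\zeta'\|\le\rho$. The integral term is bounded by $2\mathbb E\|\zeta_i\|^2$ times another such mixture. ∎

**Lemma A.2.** *For $|S|=j$, let $\Phi_S=\mathbb E_A\prod_{i\in S}\mathbb E_{\zeta_i'}L_{\zeta_i'}(A^\top x_i)$. Then*
$$\mathbb E_0\big[\Phi_S\mathbf 1\{\Phi_S>e^{2j}\}\big]\le e^{2j-d/(4\rho^4)}.$$

*Proof.* Write the QR decomposition of a standard Gaussian $d\times k$ matrix as $\Omega=AT$. Then $A$ is Haar and independent of $T$. The matrix $\mathbb ET$ is diagonal, with entries $\mathbb E\chi_{d-l+1}\ge\sqrt{d-k}$ for $l\le k$. Since $A=\mathbb E[\Omega(\mathbb ET)^{-1}\mid A]$, Jensen's inequality gives, for every matrix $W$,
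$$\mathbb E_Ae^{\langle A,W\rangle}\le e^{\|W\|_F^2/(2(d-k))}.$$

Fix the $\zeta_i'$, $i\in S$, as the rows of a matrix $Z$, and let $X$ have columns $x_i$, $i\in S$. Put $\vartheta=\|Z\|_F^2\le j\rho^2$. Then
$$\Phi_Z:=\mathbb E_Ae^{\langle A,XZ\rangle-\vartheta/2}\le\exp\Big(\frac{\|XZ\|_F^2}{2(d-k)}-\frac\vartheta2\Big).$$
Under $\mathbb E_0$, $\|XZ\|_F^2$ is a sum of independent $\chi_d^2$ variables weighted by the eigenvalues of $Z^\top Z$, which sum to $\vartheta$.

Take $p=d/(4j\rho^4)\ge1$, so that $p\vartheta/(d-k)\le1/2$. Using the $\chi^2$ moment generating function and $-\log(1-t)\le t+t^2$ on $[0,1/2]$,
$$\frac1p\log\mathbb E_0\Phi_Z^p\le\frac{k\vartheta}{2(d-k)}+\frac{pd\vartheta^2}{2(d-k)^2}\le\frac j2+\frac j2 .$$
Minkowski's inequality gives $\|\Phi_S\|_p\le e^j$. The expectation in the lemma is therefore at most $e^{jp}e^{-2j(p-1)}=e^{2j-jp}$. ∎

The next lemma bounds the terms of degree exactly $j$. Let $G_t=\sum_{S\subseteq[t],\,|S|=j}g_S$.

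**Lemma A.3.** *For every $t\le n$,*
$$\mathbb E_A\sum_\sigma\big|\mathbb E_0[\mathbf 1\{M_t=\sigma\}G_t]\big|\le2e^{-j}.$$

*Proof.* We need a moment inequality. Let $\mathbb E_i$ integrate out $x_i$ under the standard Gaussian law. For sets $S$ of size $j$, suppose $f_S$ depends only on $(x_i)_{i\in S}$ and $\mathbb E_if_S=0$ for all $i\in S$. Then for $q\ge2$,
$$\Big\|\sum_Sf_S\Big\|_q^2\le q^j\sum_S\|f_S\|_\infty^2.\tag{2}$$
This follows by induction on $j$. The sums $\Delta_i=\sum_{\max S=i}f_S$ are martingale differences, so $\|\sum_i\Delta_i\|_q^2\le(q-1)\sum_i\|\Delta_i\|_q^2$ by [22]. Given $x_i$, each $\Delta_i$ is a sum of the same type of order $j-1$.

Let $\psi_\sigma(A)$ be the sign of the inner expectation in the lemma, and put $f_{\sigma,S}=\mathbb E_A[\psi_\sigma(A)g_S]$. The quantity to bound equals $\mathbb E_0\sum_Sf_{M_t,S}$. By Lemma A.1, $|f_{\sigma,S}|\le2^jm_S\Phi_S$.

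The operator $P_S=\prod_{i\in S}(I-\mathbb E_i)$ fixes $f_{\sigma,S}$. Hence $f_{\sigma,S}=f'_{\sigma,S}+f''_{\sigma,S}$, where
$$f'_{\sigma,S}=P_S\big(f_{\sigma,S}\mathbf 1\{\Phi_S\le e^{2j}\}\big),\qquad f''_{\sigma,S}=P_S\big(f_{\sigma,S}\mathbf 1\{\Phi_S>e^{2j}\}\big).$$

For the second part,
$$|f''_{\sigma,S}|\le2^jm_S\prod_{i\in S}(I+\mathbb E_i)\big(\Phi_S\mathbf 1\{\Phi_S>e^{2j}\}\big),$$
and this bound does not depend on $\sigma$. By Lemma A.2 and (1), the total contribution of these terms is at most $(4e^2n\rho^2)^je^{-d/(4\rho^4)}\le e^{-j}$.

For the first part, $\|f'_{\sigma,S}\|_\infty\le(4e^2)^jm_S$ and $\sum_Sm_S^2\le(e\Gamma/j)^j$. Applying (2) with $q=s/j$ gives
$$\mathbb E_0\max_\sigma\Big|\sum_Sf'_{\sigma,S}\Big|\le2^{s/q}\Big(\frac{16e^5q\Gamma}j\Big)^{j/2}=\Big(\frac{64e^5s\Gamma}{j^2}\Big)^{j/2}\le e^{-j}.\qquad∎$$

**Lemma A.4.** *Let $D$ consist of at most $j$ further independent examples with fixed latent vectors of norm at most $R$. Let $h\ge j(2+2R^2+\log(n+1))$. Suppose that for each $(\sigma,D)$, the set $\mathcal B_{\sigma,D}$ has Haar measure at most $e^{-h}$. Then*
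$$\Pr(A\in\mathcal B_{M_n,D})\le(4n+1)e^{-j}.$$

*Proof.* Grouping the sets of size greater than $j$ by their $(j+1)$-st smallest element gives
$$\prod_{i=1}^n(1+g_i)=\sum_{|S|\le j}g_S+\sum_{t=1}^nG_{t-1}\,g_t\prod_{i>t}(1+g_i).$$

Fix $A$. The $t$-th term of the last sum induces a signed measure on final states. This measure is obtained from $\sigma\mapsto\mathbb E_0[\mathbf 1\{M_{t-1}=\sigma\}G_{t-1}]$ by one signed kernel of norm at most $\mathbb E_0|g_t|\le2$, followed by Markov kernels. By Lemma A.3, the last sum contributes at most $4ne^{-j}$ to the probability of any event about $(A,M_n,D)$.

Let $L_D$ be the likelihood ratio of $D$ given $A$. The $g_S$ are orthogonal under $\mathbb E_0$, and $\mathbb E_0g_i^2\le e^{R^2}$, $\mathbb E_0L_D^2\le e^{jR^2}$. Under $\mathbb E_A\mathbb E_0$, the matrix $A$ is independent of $(M_n,D)$. By Cauchy–Schwarz,
$$\mathbb E_A\mathbb E_0\Big[\mathbf 1\{A\in\mathcal B_{M_n,D}\}\,L_D\sum_{|S|\le j}g_S\Big]\le e^{-h/2}\big((n+1)^je^{2jR^2}\big)^{1/2}\le e^{-j}.\qquad∎$$

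*Proof of Theorem 3.1.* Let $B=AP_U$ and $u_i=B^\top x_i$. Then
$$x_i=Bu_i+\bar x_i,\qquad \bar x_i=A\zeta_i+(I-BB^\top)\xi_i .$$
Given $A$, the triple $(z_i,\hat y_i,u_i)$ has the law used to define $\Lambda(U)$, and it is independent of $(I-BB^\top)\xi_i$.

Condition on $B$, on all $(u_i,\hat y_i)$, and on the learner's random bits. Condition also on the latent vectors and $u$-coordinates of the examples in $D$. The restriction of $A$ to $U^\perp$ is still Haar, in dimension $d'=d-\dim U$. The $\bar x_i$ thus form an instance of the problem above, with $\mathbb E\Gamma\le2n\Lambda(U)$.

By Markov's inequality, $\Gamma\le2n\Lambda(U)\log d$ with probability $1-o(1)$. Take
$$j=\Big\lfloor\frac d{\rho^6\log^3d}\Big\rfloor,\qquad h=\frac d{\rho^4\log d}.$$
We have $n\le d^{b+1}$ and $s\ge d$. So for large $d$, both (1) and the condition on $h$ hold in dimension $d'$, and $(4n+1)e^{-j}=o(1)$.

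For the first statement, $Av$ is uniform on a sphere in dimension $d'$. For fixed $\Pi$ of rank at most $d/10$, concentration on the sphere shows that $\{A:\|\Pi Av\|^2\ge1/2\}$ has measure $e^{-\Omega(d)}\le e^{-h}$. Lemma A.4 applies.

For the second statement, let $\nu$ be the posterior of $A$ given $(M,D)$ and everything conditioned on. Let $\mathcal B$ be the set where its density relative to Haar measure exceeds $e^h$. This set has Haar measure at most $e^{-h}$, so Lemma A.4 gives $\mathbb E\nu(\mathcal B)=o(1)$.

Let $\nu'$ be $\nu$ restricted to the complement of $\mathcal B$. For the test point put $\zeta=P_{U^\perp}z$ and $\varphi(\bar x)=\int L_\zeta(A^\top\bar x)\,d\nu'(A)$. A spherical cap at height $t$ has measure at most $e^{-d't^2/2}$. Taking $t=2\sqrt{h/d'}$,
$$\mathbb E_0\varphi^2=\iint e^{\langle A\zeta,A'\zeta\rangle}d\nu'(A)\,d\nu'(A')\le e^{R^2t}+e^{R^2+h-d't^2/2}=1+o(1).$$
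Since $\mathbb E_0\varphi=1-\nu(\mathcal B)$, we get $\mathbb E_0(\varphi-1)^2\le2\nu(\mathcal B)+o(1)$. So the component of $Az+\xi$ orthogonal to $AU$ is, on average, within $o(1)$ of pure noise in total variation. The component in $AU$ is independent of it and has the same law for $z$ and $P_Uz$. ∎

## B Proof of Theorem 4.1

Put $\eta=\sqrt{d/N}$. Since $\Lambda\le2R^4$, we have $d^{-O(1)}\le\eta\le1$ for large $C_0$. We call a quantity *negligible* if it is $d^{-\omega(1)}$. There are $K=\tilde O(1)$ cells, and an example falls outside the grid with negligible probability.

Consider one round, with $A$ and $V$ fixed, and let $p_Q$ be the probability of cell $Q$. By Chernoff's bound, except with negligible probability,
$$\tfrac12(p_Q+\eta^2)\le w_Q^{-2}\le2(p_Q+\eta^2)\quad\text{for all }Q.\tag{3}$$
Condition on such weights. Then the weight $w$ of a fresh example satisfies $w\le1/\eta$ and $\mathbb Ew^2\le2K$. Define $\Sigma=\mathbb E[wzz^\top]$ and $m_Q=w_Q\mathbb E[z\mathbf 1_Q]$.

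**Lemma B.1.** *There is $\Delta=\tilde O(\eta)$ such that, except with negligible probability, each batch satisfies*
$$\|\hat\Sigma-A\Sigma A^\top\|\le\Delta,\qquad \|A^\top(\hat\Sigma-A\Sigma A^\top)X\|\le\Delta/\sqrt d,\qquad \|\hat m_Q-Am_Q\|\le\Delta.$$

*Proof.* The noises of $x'$ and $x''$ are jointly Gaussian and uncorrelated. So given $z$ and the cell, $x''\sim\mathcal N(Az,\beta I)$. Hence $\mathbb E\hat\Sigma=A\Sigma A^\top$ and $\mathbb E\hat m_Q=Am_Q$.

For fixed unit vectors $v,v'$ and integers $p\ge2$, the $p$-th absolute moment of $w\,v^\top(x''x''^\top-\beta I)v'$ is at most
$$p!\,\big(O(R^2+\beta)\big)^p\cdot2K\eta^{2-p}.$$
By Bernstein's inequality, its batch average deviates by at most $\tilde O(\eta)(\sqrt{t/d}+t/d)$, except with probability $2e^{-t}$. Taking $t$ a large multiple of $d$ and a union bound over a net gives the first claim. Taking $t=\log^2d$ for the $k^2$ entries gives the second, because $X$ is fixed before the batch. The third is proved like the first. ∎

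**Lemma B.2.** *With probability $1-o(1)$, the final $X$ of step 2 satisfies*
$$\|\Sigma v\|\le2\|X^\top A\Sigma v\|+\tilde O(\eta)\quad\text{for all unit }v.$$

*Proof.* Among the $k+1$ values $\theta=8^i\cdot2\Delta\log d$, $0\le i\le k$, choose one for which $\Sigma$ has no eigenvalue in $(\theta,8\theta)$. Let $E$ be the span of the eigenvectors of $A\Sigma A^\top$ with eigenvalue at least $8\theta$.

Say that $X$ has *slope* $t$ if its column space contains the graph of a linear map $T:E\to E^\perp$ with $\|T\|\le t$. The initial $X$ spans the columns of a Gaussian matrix $\Omega$. With probability $1-o(1)$, $\|\Omega\|\le2\sqrt d$, and the first $\dim E$ columns of $P_E\Omega$ have least singular value at least $2/\log d$. The initial slope is then $\sqrt d\log d$.

Suppose $X$ has slope $t\le\sqrt d\log d$, and let $f\in E$ be a unit vector. By Lemma B.1, the component of $\hat\Sigma(f+Tf)$ in $E$ has norm at least
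$$8\theta-\Delta(1+t)/\sqrt d\ge7\theta.$$
Its component in $E^\perp$ has norm at most $\theta t+\Delta(1+t)\le\theta(2t+1)$. So the next iterate has slope $(2t+1)/7$.

After $\lceil\log d\rceil$ steps the slope is at most $1$, and so $\|X^\top f\|\ge\|f\|/2$ for $f\in E$. The component of $A\Sigma v$ in $E^\perp$ has norm at most $\theta$. Therefore $\|\Sigma v\|\le2\|X^\top A\Sigma v\|+3\theta$. ∎

The next lemma shows that the cells lose only logarithmic factors relative to $\Lambda(U)$. Some care is needed because $\mathbb E[\zeta\mid u,\hat y]$ can change sign.

**Lemma B.3.** *Let $U\subsetneq\mathbb R^k$ satisfy $\|(I-VV^\top)AP_U\|\le2\varepsilon$, and let $\delta\ge\eta$. Suppose that every set $\mathcal Q$ of cells satisfies*
$$\|\mathbb E[\zeta\mathbf 1_{\mathcal Q}]\|+\mathbb E[\|\zeta\|^2\mathbf 1_{\mathcal Q}]\le\delta\big(\sqrt{\Pr(\mathcal Q)}+\eta\big).\tag{4}$$
*Then $\Lambda(U)=\tilde O(\delta^2)$.*

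*Proof.* There are $\tilde O(1)$ values of $\hat y$. Fix one, and include its indicator in all expectations and probabilities below. Let $\phi$ be the standard Gaussian density on $U$, and put
$$p(u)=\mathbb E\,\phi(u-P_Uz),\qquad F(u)=\mathbb E[\zeta\,\phi(u-P_Uz)],\qquad G(u)=\mathbb E[\|\zeta\|^2\phi(u-P_Uz)].$$
The contribution of this value of $\hat y$ to $\Lambda(U)$ is $\int(\|F\|^2+G^2)/p$. We claim that whenever $\|u_0\|\le H$,
$$\|F(u_0)\|+G(u_0)=\tilde O(T),\qquad\text{where }T=\delta\big(\sqrt{p(u_0)}+\eta\big).\tag{5}$$

The claim proves the lemma. Where $p\ge\eta^2$, it bounds the integrand by $\tilde O(\delta^2)$. Elsewhere the integrand is at most $2R^4p\le2R^4\eta^2$. The ball $\|u\|\le H$ has volume $\tilde O(1)$, and its complement contributes negligibly. If $U=\{0\}$, then (5) is (4) for all cells with this annotation. So assume $U\ne\{0\}$.

*Cells locate $u$.* Let $B=AP_U$ and $u=B^\top x$. To a cell with center $\bar f$, assign the point $\tilde u=B^\top V\bar f$. Then
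$$u-\tilde u=B^\top(I-VV^\top)x+B^\top V(V^\top x-\bar f).$$
For every latent vector of norm at most $R$, this has norm at most $4\varepsilon H=4H^{-5}$, except with negligible probability.

For a ball $J\subset U$, let $\mathcal Q(J)$ be the set of cells with $\tilde u\in J$, and let $cJ$ be the concentric dilate of $J$. Below, $J$ has radius $H^{-4}$ and lies within distance $1/H$ of $u_0$. On $\|u\|\le2H$ we have $\|\nabla p\|\le3Hp$ and $\|\nabla G\|\le3HG$. So $p$ and $G$ on $3J$ are within constant factors of their values at $u_0$. Negligible errors are absorbed in $T$.

*Second moment.* Up to negligible events, $u\in J$ implies that the cell is in $\mathcal Q(2J)$, which in turn implies $u\in3J$. By (4),
$$\mathbb E[\|\zeta\|^2\mathbf 1\{u\in J\}]=O(T).\tag{6}$$
Since $1/\mathrm{vol}(J)=\tilde O(1)$, we get $G(u_0)=\tilde O(T)$.

*First moment.* We may assume $\|F(u_0)\|>\delta\eta$. Let $v=F(u_0)/\|F(u_0)\|$. By Fourier inversion, every directional derivative of $\phi$ of order $l$ is at most $l!$ in absolute value. So on the ball $J_0$ of radius $1/H$ about $u_0$, the function $v^\top F$ differs negligibly from its Taylor polynomial $P$ of degree $\lceil\log d\rceil\le H$.

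Kellogg's inequality [23] states that $\sup\|\nabla P\|\le(\deg P)^2t^{-1}\sup|P|$ on a ball of radius $t$. Here it gives $\sup_{J_0}\|\nabla P\|\le H^3\sup_{J_0}|P|$. Choose $J\subset J_0$ containing a maximizer of $|P|$ on $J_0$. After changing the sign of $v$ if necessary,
$$v^\top F\ge\|F(u_0)\|/2\quad\text{on }J.$$

Let $\mathcal Q=\mathcal Q(J/2)$ and $x^\circ=x-A\zeta$. Given $(z,\hat y,u)$, the law of $x^\circ$ depends only on $u$, and it is within $\|\zeta\|$ of the law of $x$ in total variation. Let $\omega(u)\in[0,1]$ be the conditional probability that the cell of $x^\circ$ is in $\mathcal Q$. Up to negligible errors,
$$\mathbb E[v^\top\zeta\,\mathbf 1_{\mathcal Q}]=\mathbb E[v^\top\zeta\,\mathbf 1_{\mathcal Q}\mathbf 1\{u\in J\}]\ge\int_J(v^\top F)\,\omega-\mathbb E[\|\zeta\|^2\mathbf 1\{u\in J\}].$$

The input $x^\circ$ is an example with latent vector $P_Uz$ and the same $u$, so its cell also locates $u$. Together with $v^\top F\ge0$ on $J$, this bounds the integral below by $\int_{J/4}v^\top F$, up to a negligible error. By (4) and (6), $\mathrm{vol}(J/4)\,\|F(u_0)\|=O(T)$. This proves (5). ∎

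*Proof of Theorem 4.1.* Work on the event that (3) and Lemmas B.1 and B.2 hold in all rounds. Let $V_t$ be the feature matrix after round $t$. At that time $Y$ equals $AW_t$ plus an error of norm at most $\Delta'=\Delta\sqrt{k(K+1)}$. Here $W_t$ concatenates the blocks $\Sigma A^\top X$ and $m_Q$ of rounds $1,\dots,t$. Since $AW_t$ has rank at most $k$,
$$\|(I-V_tV_t^\top)AW_t\|\le2\Delta'.$$

Put $h_t=2\Delta'\varepsilon^{t-k-1}=\tilde O(\eta)$. Let $U_t$ be the span of the left singular vectors of $W_t$ with singular value at least $h_t$, and let $U_0=\{0\}$. As $h_t\ge2\Delta'/\varepsilon$,
$$\|(I-V_tV_t^\top)AP_{U_t}\|\le\varepsilon.\tag{7}$$
It suffices to show that $U_k=\mathbb R^k$.

For every unit $v\perp U_t$,
$$h_{t-1}\|P_{U_{t-1}}v\|\le\|W_{t-1}^\top v\|\le\|W_t^\top v\|\le h_t=\varepsilon h_{t-1}.$$
Hence $\dim U_t\ge\dim U_{t-1}$, and equality of dimensions forces $\|P_{U_t}-P_{U_{t-1}}\|\le\varepsilon$.

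Suppose the two dimensions are equal and less than $k$. By (7) for round $t-1$, the subspace $U=U_t$ and the matrix $V=V_{t-1}$ used in round $t$ satisfy the first hypothesis of Lemma B.3.

For unit $v\perp U$, the bound $\|W_t^\top v\|\le h_t$ and Lemma B.2 give $|v^\top m_Q|=\tilde O(\eta)$ and $v^\top\Sigma v=\tilde O(\eta)$ in round $t$. Summing over a basis of $U^\perp$, for every cell $Q$,
$$w_Q\big(\|\mathbb E[\zeta\mathbf 1_Q]\|+\mathbb E[\|\zeta\|^2\mathbf 1_Q]\big)=\tilde O(\eta).$$
Using (3) and summing over at most $K$ cells gives (4) with $\delta=\tilde O(\eta)$. Lemma B.3 then yields $\Lambda\le\tilde O(d/N)$, which is false for large $C_0$. So the dimension increases in every round until it reaches $k$.

It remains to count resources. The product $\hat\Sigma X$ is accumulated as a $d\times k$ running sum, and $Y$ has $\tilde O(1)$ columns. With high probability all stored numbers are polynomially bounded. Keeping the running sums to $O(\log d)$ bits adds an arbitrarily small inverse-polynomial error, which is absorbed in $\Delta/\sqrt d$. The matrices $X$ and $V$ are functions of the stored sums and the random bits. ∎

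## C Proofs of the Corollaries

*Proof of Corollary 2.2.* Jensen's inequality gives
$$\Lambda^{\rm lab}(U)\ge\Lambda^{\rm SSL}(U)\ge(\mathbb E\|\zeta\|^2)^2\ge\lambda^2.$$
It also gives $\Lambda^{\rm lab}(U)\le(1+R^2)\mathbb E\|\zeta\|^2$. Take $U^\perp$ to be spanned by a least eigenvector. ∎

*Proof of Corollary 2.3.* For $U=\mathrm{span}(e_1)$, let $P=\Pr(y=3\mid u)$. Directly from the definition,
$$\Lambda^{\rm SSL}(U)=\tilde\Theta(\tau^4+\mathbb EP^2),\qquad \Lambda^{\rm lab}(U)=\tilde\Theta(\tau^4+r).$$

We check that no other $U$ is much smaller. If $U=\{0\}$, or if $U$ makes an angle of at least $\log^{-3}d$ with $e_1$, then the frequent classes give $\mathbb E\|\zeta\|^2\ge1/\mathrm{polylog}(d)$. Otherwise, $\mathbb E\|\zeta\|^2=\Omega(\tau^2)$, and $\|\zeta\|\ge1$ on class 3. The projections of the latent vectors move by $O(\log^{-2}d)$, so the class densities change by constant factors on $|u|\le3\log d$. The rest has negligible probability. Thus the second-moment term is still $\Omega(\tau^4+\mathbb EP^2)$ without labels and $\Omega(\tau^4+r)$ with them.

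Finally, $\mathbb EP^2=r\,\mathbb E[P\mid y=3]$. Under class 3 we have $u>0$ except with negligible probability, and there the density of class 1 dominates that of class 2. So, for $g\sim\mathcal N(0,1)$,
$$\mathbb E[P\mid y=3]=\Theta\big(\mathbb E\min\{1,re^{a^2/2+ag}\}\big).$$
For $\kappa=0$ this is $\Theta(r)$. For $\kappa>0$, put $t=\sqrt{\log(1/r)/(2\kappa)}$. The last expectation equals
$$\Pr\big(g\ge(1-\kappa)t\big)+r^{1-2\kappa}\Pr\big(g\ge(3\kappa-1)t\big).$$
Gaussian tail bounds show that this is $\Theta(r^{1-2\kappa})$ for $\kappa\le1/3$, $\tilde\Theta(r^{(1-\kappa)^2/(4\kappa)})$ for $1/3<\kappa<1$, and $\Theta(1)$ for $\kappa\ge1$. ∎

*Proof of Corollary 2.4.* For the upper bound, take $U=F$. Revealing $P_F\mu_y$ can only increase $\Lambda(F)$, and it makes $u$ uninformative. Each group of classes with a common projection then contributes
$$\tilde O\Big(\max_{c\text{ in the group},\ \mu_c\notin F}\pi_c^2/\pi(c,F)\Big).$$

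For the lower bound, take any sequence of proper subspaces $U_d$. By compactness it suffices to treat a subsequence that converges to some proper $U_\infty$. Let $F$ be the span of the $\mu_c$ that lie in $U_\infty$, and fix $c$ with $\mu_c\notin F$. For large $d$, class $c$ has $\|\zeta\|\ge1$. There is also a constant $c_0>0$ such that $\|P_{U_d}(\mu_c-\mu_{c'})\|\ge c_0$ whenever $P_F\mu_{c'}\ne P_F\mu_c$.

Let $\mathcal E$ be the event that $u$ is within $\frac12c_0\log d$ of $(\log d)P_{U_d}\mu_c$. Then $\Pr(\mathcal E)\le2\pi(c,F)$ and $\mathbb E[\|\zeta\|^2\mathbf 1_{\mathcal E}]\ge\pi_c/2$. Cauchy–Schwarz gives
$$\Lambda(U_d)\ge\frac{\pi_c^2}{8\pi(c,F)}.$$

For the chain, given $F$, let $c$ be the first index with $\mu_c\notin F$. Then $e_1,\dots,e_{c-1}\in F$, so classes $1,\dots,c-2$ project differently from class $c$. Hence $\pi(c,F)\le k\pi_{c-1}$. Conversely, for $F=\mathrm{span}(\mu_1,\dots,\mu_{c-1})$, all classes with index at least $c-1$ have the same projection, and the maximum is at most $\pi_c^2/\pi_{c-1}$. ∎
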